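\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\bo}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\HL}{\hat{\bs\mu}_{\mathrm{HL}}}
\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{The Spatial Hodges--Lehmann Estimator with One Dominant Scale:\\
Exact Rates and a Parity Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
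\maketitle

\begin{abstract}
For a sample of $n$ vectors, the spatial Hodges--Lehmann (HL) estimator is the spatial median of the pairwise averages. It depends on the scales of the variables, and we ask how unequal these may be. We consider symmetric data in which one component has a continuous unimodal density and is independent of the others, which satisfy moment conditions and are smaller by a factor $\eps\to0$. This includes all normal distributions, in any dimension, whose largest eigenvalue dominates the sum of the rest. For every sequence $\eps\to0$ we find the exact order of the error in the small components, measured on their own scale. It is $n^{-1/2}$ if and only if $n\eps\log^2n$ stays away from zero. Along $n\equiv0,1\pmod4$ the error always tends to zero, whereas along $n\equiv2,3\pmod4$ it does so if and only if $n^2\eps\log n\to\infty$. When only $\eps$ varies with $n$ and the distribution is nondegenerate, the usual normal approximation holds if and only if $n\eps\log^2n\to\infty$, and at this threshold the spatial signed-rank test exceeds its level.
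\end{abstract}

\section{Introduction}

Given $p$-variate observations $\bo y_1,\ldots,\bo y_n$, form the Walsh average $\bo z_e=(\bo y_i+\bo y_j)/2$ for each of the $N=\binom n2$ pairs $e=\{i,j\}$. The spatial HL-estimator $\HL$ is the minimizer of $\sum_e\|\bo z_e-\bs\mu\|$. It extends the estimator of Hodges and Lehmann (1963), and the theory of this estimator and of the associated signed-rank test goes back to Chaudhuri (1992) and M\"ott\"onen and Oja (1995).

M\"ott\"onen, Nordhausen, Oja and Radojicic (2023) prove asymptotic normality at a fixed distribution and root-$n$ consistency in growing dimension. For the latter, their Assumption 3(b) requires that
\begin{equation}\label{gap}
\gamma=1-\lambda_{\max}\bigl(\Cov(\bo z_{12}/\|\bo z_{12}\|)\bigr)
\end{equation}
be bounded away from zero. Neither result allows one direction to become dominant. Yet in their data example the confidence ellipsoids of $\HL$ are visibly affected by the very different scales of the variables.

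In this paper we determine how far these results extend when one direction dominates. For normal data of any dimension, the root-$n$ rate across the first principal axis, relative to the spread there, survives down to $\gamma\asymp1/(n\log^2n)$ and no further. We also find the exact rate for all smaller $\gamma$. Below $\gamma\asymp n^{-2}$ it depends on the parity of $N$. If $N$ is even, the error remains of order $1/\log n$. If $N$ is odd and $\gamma n^2\log n\to0$, the estimator equals the average of just two observations with probability tending to one. The results hold for a larger class of models in which the dominant component is independent of the others.

The effect of unequal scales on the spatial median was studied by Brown (1983), Chakraborty, Chaudhuri and Oja (1998) and Magyar and Tyler (2011), through the limiting covariance matrix at a fixed distribution. For $\HL$ that matrix does not detect the loss of rate, as we show below. The dimension-free deviation bounds of Minsker and Strawn (2023) are aimed at distributions of sufficiently large effective rank, whereas here the effective rank tends to one.

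The closest methodological work concerns $U$-statistics with kernels that concentrate on a shrinking set of pairs. That their degenerate part adds a second variance term is known from Jammalamadaka and Janson (1986) and Cattaneo, Crump and Jansson (2014). Cattaneo, Jansson and Nagasawa (2025) establish this for convex pairwise difference estimators, and our Theorem~\ref{clt} has the same form as their result. In their problem the influential pairs are selected by weights that do not involve the parameter. Here they lie in a window around the estimate itself, and the window may be far narrower than the standard error. We therefore need the local distribution of the Walsh averages around their own median, down to the scale of a single spacing.

Section~\ref{review} recalls the classical limit theory. Sections~\ref{rates} and~\ref{limit} give the rate and the limiting distribution of the estimator, Section~\ref{test} treats the test, and Section~\ref{high} specializes the rate to normal data of arbitrary dimension. All proofs are in the Appendix.

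\section{Review of the spatial HL-estimator and the signed-rank test}\label{review}

Let $\bu(\bo z)=\bo z/\|\bo z\|$, with $\bu(\bo0)=\bo0$, and put
\[
\bo A=\E\frac{\bo I_p-\bu(\bo z_{12})\bu(\bo z_{12})^\top}{\|\bo z_{12}\|},
\qquad
\bo B=\E\{\bu(\bo z_{12})\bu(\bo z_{23})^\top\}.
\]
Suppose that the distribution is fixed and that $\bo z_{12}$ has a bounded continuous density and spatial median $\bo0$. Theorem 6 of M\"ott\"onen et al.\ (2023) gives
\begin{equation}\label{classical}
\sqrt n\,(4\bo A^{-1}\bo B\bo A^{-1})^{-1/2}\HL\stackrel d\longrightarrow N_p(\bo0,\bo I_p).
\end{equation}
Their signed-rank test refers $Q_n=\frac n4\bo q_n^\top\hat{\bo B}^{-1}\bo q_n$ to the $\chi^2_p$ distribution, where
\[
\bo q_n=\frac1N\sum_e\bu(\bo z_e),\qquad
\hat{\bo B}=\binom n3^{-1}\sum_{i<j<k}\bu(\bo z_{ij})\bu(\bo z_{jk})^\top .
\]

\section{The rate of the spatial HL-estimator}\label{rates}

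By shift equivariance we take the center to be the origin. The observations are iid vectors
\[
\bo y_i=(x_i,\ \eps\bv_i),\qquad x_i\in\R,\quad \bv_i\in\R^{p-1}.
\]
The Walsh averages of the two parts are $x_e$ and $\bv_e$. The number $\eps>0$, the dimension $p\ge2$ and the law of $\bv_1$ may depend on $n$. Limits may be taken along any sequence of sample sizes.

\begin{assumption}\label{ass}
(a) The density $f$ of $x_1$ is fixed, continuous, even and nonincreasing on $[0,\infty)$.
(b) The vector $\bv_1$ is independent of $x_1$ and has the same law as $-\bv_1$. Moreover $\E\|\bv_1\|^2=1$ and $\E\|\bv_1\|^4+\E\|\bv_{12}\|^{-1/2}\le K$ for a fixed $K$.
(c) $\eps\to0$.
\end{assumption}

Write $\HL=(\hat\mu_1,\ \eps\hat\bb)$. Thus $(\hat\mu_1,\hat\bb)$ is what one obtains from the data $(x_i,\bv_i)$ by multiplying the first variable by $1/\eps$, computing the estimate, and converting back. For an affine equivariant estimator the result would not depend on $\eps$. Put
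\[
h=\max(\eps,1/N),\qquad \ell=\log(1/h),\qquad J_k=\int f^k .
\]
We write $X_n\asymp_{\IP}\rho_n$ if both $X_n/\rho_n$ and $\rho_n/X_n$ are $\Op(1)$.

\begin{theorem}\label{rate}
Under Assumption~\ref{ass}, $\hat\mu_1=\Op(n^{-1/2})$ and $\|\hat\bb\|\asymp_{\IP}\rho_n$, where
\[
\rho_n=\frac1{\sqrt n}+\frac1{\ell\sqrt{Nh}}
+1\{N\text{ odd}\}\min\Bigl(1,\frac1{N\eps\ell}\Bigr).
\]
\end{theorem}

Since $N$ is even exactly when $n\equiv0,1\pmod4$, the orders are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Range of $\eps$ & $n\equiv0,1\pmod 4$ & $n\equiv2,3\pmod 4$\\
\midrule
$1/(n\log^2n)\lesssim\eps$ & $n^{-1/2}$ & $n^{-1/2}$\\
$n^{-2}\lesssim\eps\lesssim1/(n\log^2n)$ & $1/(n\sqrt\eps\log n)$ & $1/(n\sqrt\eps\log n)$\\
$1/(n^2\log n)\lesssim\eps\lesssim n^{-2}$ & $1/\log n$ & $1/(n^2\eps\log n)$\\
$\eps\lesssim1/(n^2\log n)$ & $1/\log n$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

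The parity effect comes from the estimating equation. For very small $\eps$, the spatial signs of $\bo z_e-\HL$ point almost exactly along the first axis, and they must sum to zero. An even number of them can cancel in pairs. With an odd number one is left over, and it pulls the estimate sideways towards a single Walsh average. The next theorem makes this precise.

\begin{theorem}\label{odd}
Let Assumption~\ref{ass} hold, with $N$ odd and $n^2\eps\to0$. Let $e_*$ be the pair for which $x_{e_*}$ is the median of the $x_e$, and let $\bv_*=\bv_{e_*}$, which has the law of $\bv_{12}$. Then
\[
\hat\bb=\min\Bigl(\|\bv_*\|,\ \frac1{4J_2\,n^2\eps\log n}\Bigr)\,\bu(\bv_*)+\op(\rho_n).
\]
If $n^2\eps\log n\to0$, then $\IP(\HL=\bo z_{e_*})\to1$.
\end{theorem}

\section{The limiting distribution}\label{limit}

Let $\bo D_0=\E(\bv_1\bv_1^\top)$, $\bo D_1=\E(\bv_{12}\bv_{12}^\top/\|\bv_{12}\|)$ and
\[
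\bo V_n=\frac{J_3}{J_2^2\,n}\,\bo D_0+\frac{\pi}{4J_2\,n^2\eps\ell^2}\,\bo D_1 .
\]

\begin{assumption}\label{fixed}
The dimension $p$ and the law of $\bv_1$ are fixed, and $\bo D_0$ is nonsingular.
\end{assumption}

\begin{theorem}\label{clt}
Let Assumptions~\ref{ass} and~\ref{fixed} hold.
\begin{itemize}
\item[(a)] If $n^2\eps\to\infty$, then
$\bigl(\sqrt{12n}\,J_2\hat\mu_1,\ \bo V_n^{-1/2}\hat\bb\bigr)\stackrel d\longrightarrow N_p(\bo0,\bo I_p)$.
\item[(b)] Compute $\bo A$ and $\bo B$ at the true distribution for each $n$. Then \eqref{classical} holds if and only if $n\eps\log^2n\to\infty$.
\end{itemize}
\end{theorem}

The proof shows that the covariance matrix which \eqref{classical} assigns to $\hat\bb$ is equivalent to the first term of $\bo V_n$. For normal data $J_3/J_2^2=2/\sqrt3$. The classical formula therefore predicts an efficiency tending to $\sqrt3/2$ relative to the mean, however fast $\eps$ decreases. The term that it misses comes from the pairs with $x_e$ within a distance of order $\eps$ from $\hat\mu_1$.

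\section{Spatial signed-rank test}\label{test}

\begin{theorem}\label{level}
Let Assumptions~\ref{ass} and~\ref{fixed} hold, and let $n\eps\log^2n\to c\in(0,\infty]$. Then
\[
Q_n\stackrel d\longrightarrow\zeta_0^2+\sum_{k=1}^{p-1}\Bigl(1+\frac{\kappa_k}c\Bigr)\zeta_k^2,
\]
where the $\zeta_k$ are independent standard normal variables and the $\kappa_k>0$ are the eigenvalues of $\frac{\pi J_2}{4J_3}\bo D_0^{-1}\bo D_1$.
\end{theorem}

The asymptotic level is thus correct for $c=\infty$. It exceeds the nominal level for every finite $c$ and tends to one as $c\downarrow0$. For bivariate normal data, $\kappa_1=\pi\sqrt3/4$.

\section{High-dimensional case}\label{high}

Let the sample come from $N_p(\bo0,\bs\Sigma)$. Let $\lambda_1$ be the largest eigenvalue of $\bs\Sigma$, and let $\bs\Pi$ project onto the orthogonal complement of a corresponding eigenvector. The relative error across the first principal axis is
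\[
\Delta_n=\|\bs\Pi\HL\|\big/\sqrt{\tr\bs\Sigma-\lambda_1}.
\]
For the sample mean, the same quantity has second moment $1/n$. Theorem 9 of M\"ott\"onen et al.\ (2023) gives $\Delta_n=\Op(n^{-1/2})$ under inverse moment conditions and $\liminf\gamma>0$, with $\gamma$ as in \eqref{gap}. The exact condition is the following.

\begin{theorem}\label{normal}
Let $p=p_n\ge2$ and the positive definite matrices $\bs\Sigma=\bs\Sigma_n$ be arbitrary.
\begin{itemize}
\item[(a)] $\Delta_n=\Op(n^{-1/2})$ if and only if $\liminf\gamma\,n\log^2n>0$.
\item[(b)] Along $n\equiv0,1\pmod4$, $\Delta_n=\Op(1/\log n)$. This order is exact if $\gamma=O(n^{-2})$.
\item[(c)] Along $n\equiv2,3\pmod4$, $\Delta_n=\op(1)$ if and only if $\gamma\,n^2\log n\to\infty$.
\end{itemize}
\end{theorem}

\section{Conclusion}

In the model considered, the spatial HL-estimator keeps its root-$n$ rate up to a scale ratio of order $n\log^2n$. Beyond a ratio of order $n^2\log n$, its consistency in the small components is decided by $n$ modulo $4$. The transformation-retransformation estimator is free of these effects by equivariance. Our proofs use the independence of the dominant component, so they do not cover non-normal elliptical distributions. When $n^2\eps$ is bounded and Theorem~\ref{odd} does not apply, we have obtained the order of the error but not a limit law.

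\section*{Appendix A: Proofs and auxiliary results}

Assumption~\ref{ass} is in force until the last proof. Constants $C$ depend only on $f$ and $K$, and ``whp'' means with probability tending to one. The density $g$ of $x_{12}$ is even, continuous and of bounded variation, and $g_0=g(0)=2J_2$. Put
\[
\Lambda=2g_0N\ell,\qquad \tau=n^{3/2}\ell+\sqrt{N/h},
\]
so that $\tau/\Lambda$ has the order of the first two terms of $\rho_n$. Let $L\to\infty$ be any sequence with $L\le\ell^{1/3}$. A sequence of random variables that is $\Op(L)$ for every such $L$ is $\Op(1)$.

Let $m=x_{e_*}$ be the $\lceil N/2\rceil$th smallest of the almost surely distinct $x_e$. Put $s_i=x_i-m$, $t_e=x_e-m$ and $\bv_*=\bv_{e_*}$. Let $\cE_0$ and $\cE_1$ be the sets of pairs sharing no index and exactly one index with $e_*$. Call $e$ \emph{near} if $|t_e|\le Lh$, and \emph{far} otherwise. The $t_e$ and these sets of pairs are independent of the $\bv_i$.

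Let $\eta=n^{-1/4}$, $\Omega=\{|m|\le\eta\}$ and $\E_\Omega X=\E(X1_\Omega)$. The functions $f_+(s)=f(\max(|s|-\eta,0))$ and $f_-(s)=f(|s|+\eta)$ converge to $f$ uniformly and in $L^1$.

\subsection*{The Walsh averages around their median}

\begin{lemma}\label{density}
We have $m=\Op(n^{-1/2})$, so $\IP(\Omega)\to1$. Fix $r$ and let $I=\{1,\ldots,r\}$. On $\Omega\cap\{e_*\not\subset I\}$, the vector $(s_1,\ldots,s_r)$ has a subdensity between $(1-o(1))\prod f_-(s_i)$ and $2\prod f_+(s_i)$, with $o(1)$ uniform on $\R^r$. On $\Omega\cap\{e_*\cap I=\emptyset\}$, its subdensity is at most $\prod f_+(s_i)$.
\end{lemma}

\begin{proof}
For $\alpha\to0$, the number of $x_e\le\alpha$ has mean $N/2+(g_0+o(1))N\alpha$ and variance $O(n^3)$. By Chebyshev's inequality, any order statistic of the $x_e$ of rank $N/2+O(n)$ is $\Op(n^{-1/2})$.

Condition on $x_j$, $j\notin I$, and substitute $x_i=s_i+M$ for $i\in I$. Then $x_{ij}-M=(s_i+x_j-M)/2$ if $i\in I$, $j\notin I$, and $x_{ij}-M=(s_i+s_j)/2$ if $i,j\in I$. Let $k(\bo s)$ count the negative numbers of the latter kind. For almost every $\bo s$, the equation $m=M$ therefore has exactly one solution $M(\bo s)$. It is the element of rank $\lceil N/2\rceil-k(\bo s)$ in
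\[
\{x_e:e\cap I=\emptyset\}\ \cup\ \{s_i+x_j:i\in I,\ j\notin I\}.
\]
On $\{e_*\not\subset I\}$ the map $(x_i)_{i\in I}\mapsto\bo s$ is piecewise affine and nonsingular. Up to null sets it is thus a bijection onto $\R^r$, with inverse $\bo s\mapsto\bo s+M(\bo s)\bo1$. The Jacobian $j(\bo s)$ of the inverse is $1$ if $M(\bo s)$ belongs to the first set, which means $e_*\cap I=\emptyset$, and is $2$ otherwise. The subdensity is
\[
\E\Bigl[j(\bo s)\,1\{|M(\bo s)|\le\eta\}\prod_{i\in I}f(s_i+M(\bo s))\Bigr],
\]
and both upper bounds follow. Whatever $\bo s$ is, $M(\bo s)$ lies between the elements of ranks $\lceil N/2\rceil-rn$ and $\lceil N/2\rceil$ of the first set. Both lie in $[-\eta,\eta]$ whp, which gives the lower bound.
\end{proof}

For $\phi\ge0$ on $\R$, let $\langle\phi\rangle$ be the smaller of $\int_\R\phi$ and $\int_{-1}^1\phi+\sup_{|t|>1}\phi(t)$.

\begin{lemma}\label{moments}
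\begin{itemize}
\item[(i)] $\E_\Omega\sum_{e\ne e_*}\phi(t_e)\le CN\langle\phi\rangle$.
\item[(ii)] Consider couples $e\ne e'$ with $(t_e,t_{e'})$ in a given set of area $\alpha$. On $\Omega$, the expected number with $e,e'\in\cE_0$ disjoint is at most $CN^2\alpha$. The expected number with $e\in\cE_0$ and $e'$ overlapping $e$ is at most $Cn^3\alpha$.
\item[(iii)] If $\bs\xi$ is vector valued and $\E\,\bs\xi(t,\bv_{12})=\bo0$ for all $t$, then
\[
\E_\Omega\Bigl\|\sum_{\cE_0}\bs\xi(t_e,\bv_e)\Bigr\|^2
\le CN\,\E\bigl\langle\|\bs\xi(\cdot,\bv_{12})\|^2\bigr\rangle
+Cn^3\,\E\bigl\{\langle\|\bs\xi(\cdot,\bv_{12})\|\rangle^2\bigr\}.
\]
\item[(iv)] If $\phi$ has at most four monotone pieces, then $\E\sum_{e\notin\cE_0}\phi(t_e)\le C(\sup\phi+n^{5/4}\langle\phi\rangle)$.
\end{itemize}
\end{lemma}

\begin{proof}
Uniformly in $s$ we have $\int\phi((s+s')/2)f_+(s')\,ds'\le C\langle\phi\rangle$. Parts (i) and (ii) follow from Lemma~\ref{density} with $I=e$ and $I=e\cup e'$, since $e_*\not\subset I$ in each case. In (iii), disjoint pairs are uncorrelated given the $x_i$. For equal or overlapping pairs, condition on the $\bv_i$, use Lemma~\ref{density} in the same way, and apply the Cauchy--Schwarz inequality.

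For (iv), let $Y$ be the largest number of $x_k$ in an interval of length $2n^{-5/4}$. Then $\IP(Y\ge9)\le Cn^9n^{-10}$, so $\E Y\le C$. If $e_*=\{i,j\}$, then $t_{ik}=(x_k-x_j)/2$. Hence an interval of length $n^{-5/4}$ contains at most $2Y$ of the $t_e$, $e\in\cE_1$. Sum the suprema of $\phi$ over a partition of $\R$, or of $[-1,1]$, into such intervals, and use $|\cE_1|\le2n$ outside $[-1,1]$.
\end{proof}

Let $\omega(t)=|t|^{-1}1\{|t|>Lh\}$ and $\omega_i=\frac12\sum_{e\in\cE_0,\,e\ni i}\omega(t_e)$.

\begin{lemma}\label{lln}
Parts (i) and (ii) hold both for sums over $\cE_0$ and for sums over all pairs.
\begin{itemize}
\item[(i)] If the intervals $\mathcal J$ shrink to $0$ and $N|\mathcal J|\to\infty$, then $\sum1\{t_e\in\mathcal J\}=g_0N|\mathcal J|(1+\op(1))$.
\item[(ii)] $\sum\omega(t_e)=\Lambda(1+\op(1))$.
\item[(iii)] $\sum_i\{\omega_i-2n\ell f(s_i)\}^2=\op(\tau^2)$.
\end{itemize}
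\end{lemma}

\begin{proof}
Uniform continuity of $f$ and $\log L=o(\ell)$ give, uniformly in $s$,
\begin{equation}\label{row}
\int\omega((s+s')/2)f_\pm(s')\,ds'=4\ell\{f(s)+o(1)\}.
\end{equation}
Let $(\phi,\lambda)$ be $(1_{\mathcal J},g_0N|\mathcal J|)$ or $(\omega,\Lambda)$. In both cases
\[
N\iint\phi((s+s')/2)f_\pm(s)f_\pm(s')\,ds\,ds'\sim\lambda,\qquad
N\langle\phi\rangle=O(\lambda),\qquad \sup\phi=o(\lambda).
\]
By Lemma~\ref{moments}(iv), the pairs outside $\cE_0$ contribute $o(\lambda)$ in mean. For $Z=1_\Omega\sum_{\cE_0}\phi(t_e)$, Lemma~\ref{density} then gives $\E Z\ge(1-o(1))\lambda$ and
\[
\E Z^2\le(1+o(1))\lambda^2+Cn^3\langle\phi\rangle^2+CN\langle\phi\rangle\sup\phi=(1+o(1))\lambda^2 .
\]
So $\E(Z-\lambda)^2=o(\lambda^2)$, which proves (i) and (ii). The same bounds and \eqref{row} give
\[
\E_\Omega\sum\omega_i^2\le4n^3\ell^2(J_3+o(1))+\frac{CN}{Lh},\qquad
\E_\Omega\sum\omega_if(s_i)\ge2n^2\ell(J_3-o(1)).
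\]
Also $n^{-1}\sum f(s_i)^2\to J_3$ in probability and in mean. Expanding the square proves (iii).
\end{proof}

Suppose that $N\eps\to\infty$ and fix $M$. Part (i) on a finite grid, monotonicity of the counting function and integration by parts yield
\begin{equation}\label{bv}
\sum_{e\in\cE_0,\ |t_e|\le M\eps}\phi(t_e/\eps)=g_0N\eps\Bigl\{\int_{-M}^M\phi+\op(1)\Bigr\},
\end{equation}
uniformly over real functions $\phi$ with supremum norm and total variation at most $4$.

\subsection*{The estimating equations}

Write $\bs\mu=(m+a,\eps\bb)$ and $d_e(a,\bb)=\{(t_e-a)^2+\eps^2\|\bv_e-\bb\|^2\}^{1/2}$. With $\hat a=\hat\mu_1-m$, the point $(\hat a,\hat\bb)$ minimizes $\sum d_e$. This sum is almost surely strictly convex for $n\ge3$. Indeed, Assumption~\ref{ass}(b) excludes atoms of $\bv_1$, so the observations are not collinear.

For a radius $R=\Op(1)$ to be chosen, let $(\tilde a,\tilde\bb)$ minimize $\sum d_e$ subject to $\|\bb\|\le R$. Let $(u_{e1},\bu_{e2})$ be the spatial sign of $(t_e-\tilde a,\eps(\bv_e-\tilde\bb))$. This vector vanishes for at most one pair, and for that pair $(u_{e1},\bu_{e2})$ denotes a suitable subgradient, of norm at most one. The optimality conditions are
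\begin{equation}\label{kkt}
\sum_eu_{e1}=0,\qquad \eps^{-1}\sum_e\bu_{e2}=\nu\tilde\bb,\qquad\nu\ge0 .
\end{equation}
If $\|\tilde\bb\|<R$, then $\nu=0$ and $(\tilde a,\tilde\bb)=(\hat a,\hat\bb)$. Define
\[
\chi(t,r)=\sgn t-\frac t{\sqrt{t^2+r^2}},\qquad
\bs\psi(t,\bv)=\frac{\bv}{\sqrt{t^2+\eps^2\|\bv\|^2}},
\]
with $0/0=0$. The function $|\chi|$ increases with $r\ge0$, is at most $\min(1,r^2/t^2)$, and satisfies $\int|\chi(t,r)|\,dt=2r$. The negative derivative of $\sum d_e$ in $a$ is the decreasing function
\[
G(a,\bb)=\sum_e\sgn(t_e-a)-\sum_e\chi(t_e-a,\eps\|\bv_e-\bb\|).
\]
For $|a|\le|t|/2$, differentiation and then integration from $\bv=\bo0$ give
\begin{equation}\label{far}
\Bigl\|\partial_{\bv}\bs\psi(t-a,\bv)-\frac{\bo I}{|t|}\Bigr\|\le6\,\frac{|a|+\eps\|\bv\|}{t^2},
\qquad
\Bigl\|\bs\psi(t-a,\bv)-\frac\bv{|t|}\Bigr\|\le6\|\bv\|\frac{|a|+\eps\|\bv\|}{t^2}.
\end{equation}
By Lemma~\ref{moments}(i),
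\begin{equation}\label{tail}
\sum_{\rm far}(1+\|\bv_e\|)^2/t_e^2=\Op\bigl(N/(Lh)\bigr).
\end{equation}

\begin{lemma}\label{local}
$\tilde a=\Op(h)$.
\end{lemma}

\begin{proof}
Restrict to the event that $R$ is below a large constant. For nonrandom $a$, Lemma~\ref{moments}(i) gives
\begin{equation}\label{chi}
\sup_{\|\bb\|\le R}\sum_{e\ne e_*}|\chi(t_e-a,\eps\|\bv_e-\bb\|)|=\Op(N\eps).
\end{equation}
If $a\to0$ and $N|a|\to\infty$, the definition of $m$ and Lemma~\ref{lln}(i) give
\begin{equation}\label{signs}
\sum_e\sgn(t_e-a)=-2g_0Na(1+\op(1)).
\end{equation}
Hence $G(-a,\tilde\bb)>0>G(a,\tilde\bb)$ whp for every sequence $a\to0$ with $a/h\to\infty$.
\end{proof}

\subsection*{The range $N\eps\to\infty$}

Here $h=\eps$ and $1/\eps=o(\tau)$. Put $\bo T(a)=\sum_{\cE_0}\bs\psi(t_e-a,\bv_e)$.

\begin{lemma}\label{expansion}
If $N\eps\to\infty$, then $\bo T(0)=\Op(\tau)$,
\[
\Lambda\hat\bb=\bo T(0)+\op(\tau)\qquad\text{and}\qquad
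\hat\mu_1=\frac1{2g_0N}\sum_e\sgn x_e+\op(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the process $\bo T$.} The function $\bs\psi$ is odd in $\bv$. Since $\|\bs\psi\|\le\min(1/\eps,\|\bv\|/|t|)$, we have $\langle\|\bs\psi\|\rangle\le C(1+\|\bv\|)\ell$. Also $\int\|\bs\psi\|^2dt=\pi\|\bv\|/\eps$. Lemma~\ref{moments}(iii) gives $\bo T(0)=\Op(\tau)$.

Let $|a-a'|=\delta\eps$. As a function of $t$, $\bs\psi$ has fixed direction, total variation $2/\eps$ and Lipschitz constant at most $1/(\eps^2\|\bv\|)$. So $\|\bs\psi(t-a,\bv)-\bs\psi(t-a',\bv)\|$ has integral at most $2\delta$ and supremum at most $\eps^{-1}(\delta/\|\bv\|)^{1/2}$. Lemma~\ref{moments}(iii) gives
$\E_\Omega\|\bo T(a)-\bo T(a')\|^2\le C\tau^2(\delta^{3/2}+\delta^2)$.
Chaining over dyadic grids, with $2^{j+1}$ increments of length $2^{-j}\delta\eps$ at level $j$, yields
\begin{equation}\label{chain}
\E_\Omega\sup_{|a|\le\delta\eps}\|\bo T(a)-\bo T(0)\|\le C\tau(\delta^{3/4}+\delta).
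\end{equation}

\emph{Step 2: linearization in $\bb$.} Take $R=L\tau/\Lambda$, which tends to zero. By Lemma~\ref{local}, $|\tilde a|\le L\eps/2$ whp. Then $\|\bu_{e2}\|/\eps$ is at most $1/\eps$ for near pairs and $2(1+\|\bv_e\|)/|t_e|$ for far pairs. By Lemma~\ref{moments}(iv), the pairs outside $\cE_0$ contribute $\Op(1/\eps+n^{5/4}\ell)=\op(\tau)$ to \eqref{kkt}. A pair with $d_e=0$ contributes at most $1/\eps$. Thus
\[
\sum_{\cE_0}\bs\psi(t_e-\tilde a,\bv_e-\tilde\bb)=\nu\tilde\bb+\op(\tau).
\]
Subtract $\bo T(\tilde a)$ from the left side. By \eqref{far} and \eqref{tail}, the far pairs contribute $-W_0\tilde\bb+\Op(RN/L)$, where $W_0=\sum_{\cE_0}\omega(t_e)$ and $RN/L=o(\tau)$.

For the near pairs use $\|\bu(\bo z-\bo w)-\bu(\bo z)\|\le2\min(1,\|\bo w\|/\|\bo z\|)$. Their contribution has norm at most
\begin{equation}\label{near}
\frac2\eps\sum_{\cE_0,\ \rm near}\min\Bigl(1,\frac{\eps R}{d_e(\tilde a,\bo0)}\Bigr)
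\le\frac{2R}\eps\int_R^\infty\frac{Z(r)}{r^2}\,dr,
\end{equation}
where $Z(r)$ is the maximum over $a$ of the number of near $e\in\cE_0$ with $d_e(a,\bo0)\le\eps r$. Any two pairs counted for the same $a$ satisfy $|t_e-t_{e'}|\le2\eps r$ and $\|\bv_e\|,\|\bv_{e'}\|\le r$. Bounding $Z(r)(Z(r)-1)$ by the number of such couples, Lemma~\ref{moments}(ii) gives
\[
\E_\Omega Z(r)\le1+C\eps\sqrt{Lr}\,\bigl\{N\,\IP(\|\bv_{12}\|\le r)+n^{3/2}\bigr\}.
\]
Now $\int_0^\infty\IP(\|\bv_{12}\|\le r)r^{-3/2}dr=2\E\|\bv_{12}\|^{-1/2}$. So \eqref{near} is
$\Op\{1/\eps+\sqrt L(NR+n^{3/2}\sqrt R)\}=\op(\tau)$. Altogether,
\begin{equation}\label{linear}
(W_0+\nu)\tilde\bb=\bo T(\tilde a)+\op(\tau).
\end{equation}
The right side is $\Op(\tau)$ by Step 1, so $\tilde\bb=\Op(\tau/\Lambda)=\op(R)$. Whp the constraint is inactive, $\nu=0$ and $(\tilde a,\tilde\bb)=(\hat a,\hat\bb)$.

\emph{Step 3: $\hat a=\op(\eps)$.} Fix $\delta\ne0$ and put $a=\delta\eps$. The oscillation of $\chi(t,\eps\|\bv-\bb\|)$ over $\|\bb\|\le R$ has $t$-integral at most $4\eps R$. Hence
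\begin{equation}\label{osc}
\sup_{\|\bb\|\le R}|G(a,\bb)-G(a,\bo0)|\le1+\Op(N\eps R).
\end{equation}
Consider $\sum\chi(t_e-a,\eps\|\bv_e\|)$. The pairs outside $\cE_0$ contribute $\Op(1+n^{5/4}\eps)$. By Lemma~\ref{moments}(iii), the rest differs by $\Op(\sqrt{N\eps}+n^{3/2}\eps)$ from $\sum_{\cE_0}\bar\chi(t_e/\eps-\delta)$, where $\bar\chi(s)=\E\chi(s,\|\bv_{12}\|)$. The function $\bar\chi$ is odd, has variation at most $4$, and satisfies $|\bar\chi(s)|\le\min(1,s^{-2})$. Apply \eqref{bv}, bound the terms with $|t_e|>M\eps$ by Lemma~\ref{moments}(i), and let $M\to\infty$. This shows that the sum is $\op(N\eps)$.

With \eqref{signs} we get $G(\delta\eps,\hat\bb)=-2g_0N\eps\{\delta+\op(1)\}$. So $\hat a=\op(\eps)$, and \eqref{chain} and \eqref{linear} prove the expansion of $\hat\bb$.

\emph{Step 4: the first coordinate.} Fix $s$, and put $\alpha=s/\sqrt n$ and $a=\alpha-m$. Then $t_e-a=x_e-\alpha$, so the sums are ordinary $U$-statistics. Since $g$ is bounded, \eqref{osc} still holds, and its right side is $\op(n^{3/2})$. The sum $\sum\chi(x_e-\alpha,\eps\|\bv_e\|)$ has variance $O(N\eps+n^3\eps^2)=o(n^3)$ and mean
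\[
N\int\bar\chi(t/\eps)\{g(t+\alpha)-g(t)\}\,dt .
\]
For fixed $\delta>0$ and large $n$, the integral over $|t|\le\delta$ is at most $|\alpha|$ times the variation of $g$ on $[-2\delta,2\delta]$, and this variation vanishes with $\delta$. The rest of the integral is $O(|\alpha|\eps^2/\delta^2)$. So the mean is $o(n^{3/2})$. Finally, $\sum\{\sgn x_e-\sgn(x_e-\alpha)\}$ has mean $2g_0N\alpha+o(n^{3/2})$ and variance $O(n^2)$. Therefore
\[
G(\alpha-m,\hat\bb)=\sum_e\sgn x_e-2g_0N\alpha+\op(n^{3/2}).
\]
Since $\sum\sgn x_e=\Op(n^{3/2})$, monotonicity of $G$ and a finite grid of values $s$ complete the proof.
\end{proof}

\begin{lemma}\label{gauss}
Let $N\eps\to\infty$ and $\bs\zeta\sim N_{p-1}(\bo0,\bo I)$. Let the functions $H_n:\R^{p-1}\to\R$, and the operator norms of their first three derivatives, be uniformly bounded. Then
\[
\E\{H_n(\bo T(0)/\tau)\mid x_1,\ldots,x_n\}-\E H_n(\Lambda\bo V_n^{1/2}\bs\zeta/\tau)=\op(1).
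\]
\end{lemma}

\begin{proof}
Conditional statements refer to conditioning on the $x_i$, and matrix remainders are in trace norm. By \eqref{far} and Lemma~\ref{moments}(iii), the far part of $\bo T(0)$ equals
\[
\sum_i\omega_i\bv_i+\Op\bigl(\sqrt{N/(L^3\eps)}+n^{3/2}/L\bigr)=\sum_i\omega_i\bv_i+\op(\tau).
\]
Lemma~\ref{lln}(iii) shows that $\max\omega_i=\op(\tau)$ and that $\sum\omega_i\bv_i$ has conditional covariance $4n^3\ell^2J_3\bo D_0+\op(\tau^2)$.

The number $Y$ of ordered overlapping couples of near pairs in $\cE_0$ is $\Op(n^3L^2\eps^2)$. The pairs occurring in them contribute to $\bo T(0)$ a sum with conditional second moment at most $2Y/\eps^2=\op(\tau^2)$. Let $\mathcal M$ consist of the other near pairs in $\cE_0$, which are mutually disjoint. We have
\[
(\bs\psi\bs\psi^\top)(\eps s,\bv)=\frac{\bu(\bv)\bu(\bv)^\top}{\eps^2}\,\frac{\|\bv\|^2}{s^2+\|\bv\|^2}.
\]
Apply \eqref{bv} to the last factor, uniformly in $\bv$. Its integral over $\R$ is $\pi\|\bv\|$. The terms with $|t_e|>M\eps$ have expected total trace at most $CN/(M\eps)$ on $\Omega$, and the discarded pairs have total trace at most $Y/\eps^2$. Hence $\sum_{\mathcal M}\bs\psi(t_e,\bv_e)$ has conditional covariance $\pi g_0N\bo D_1/\eps+\op(\tau^2)$.

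By passing to subsequences, assume that $n\eps\ell^2$ tends to infinity or is bounded. In the first case $N/\eps=o(\tau^2)$ and we drop the sum over $\mathcal M$. In the second, $|\mathcal M|=\Op(NL\eps)=\op(n)$, so by Lemma~\ref{lln}(iii) we may drop from $\sum\omega_i\bv_i$ the indices covered by $\mathcal M$. In both cases $\bo T(0)=\sum_k\bs\xi_k+\op(\tau)$, where the $\bs\xi_k$ are conditionally independent and centered, with conditional moments
\[
\sum\Cov\bs\xi_k=\Lambda^2\bo V_n+\op(\tau^2),\qquad
\sum\E\|\bs\xi_k\|^3\le C(1/\eps+\max\omega_i)\sum\E\|\bs\xi_k\|^2=\op(\tau^3).
\]
Following Lindeberg, replace the $\bs\xi_k$ one at a time by normal vectors with the same covariances. By Taylor's formula the expectation of $H_n$ changes by $O(\tau^{-3}\sum\E\|\bs\xi_k\|^3)$. Interpolating linearly between two normal covariance matrices changes it by $O(\tau^{-2})$ times their distance in trace norm. Neither bound involves $p$.
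\end{proof}

\subsection*{The range $N\eps=O(1)$}

Here $h\asymp1/N$, $\ell\sim2\log n$, and there are $\Op(L)$ near pairs. Take $R=1+\|\bv_*\|$ and $W=\sum_e\omega(t_e)=\Lambda(1+\op(1))$.

\begin{lemma}\label{sparse}
If $N\eps=O(1)$, then $S=\sum_{e\ne e_*}(1+\|\bv_e\|)^2/t_e^2=\Op(N^2)$ and
\begin{equation}\label{balance}
(W+\nu)\tilde\bb=\eps^{-1}\sum_{\rm near}\bu_{e2}+\op(N).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{moments}(i), the probability that $|t_e|<\delta/N$ for some $e\ne e_*$ is at most $C\delta+o(1)$. The other terms of $S$ have mean at most $CN^2/\delta$ on $\Omega$. This proves the first claim. By \eqref{far}, \eqref{tail} and Lemma~\ref{local},
\[
\eps^{-1}\sum_{\rm far}\bu_{e2}=\sum_e\omega(t_e)\bv_e-W\tilde\bb+\Op(N/L).
\]
The sum on the right is $\Op(N/\sqrt L+n^{3/2}\ell)=\op(N)$ by Lemma~\ref{moments}(iii) and (iv). Now use \eqref{kkt}.
\end{proof}

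\begin{lemma}\label{plateau}
If $N\eps\to c\in(0,\infty)$, or if $N\eps\to0$ with $N$ even, then $\hat a=\Op(1/N)$ and $\|\hat\bb\|\asymp_{\IP}1/\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: the upper bound.} In the first case the right side of \eqref{balance} is $\Op(LN)$. In the second, let $t_+$ be the smallest positive $t_e$. Exactly half of the $t_e$ are positive. On $\{\tilde a\le t_+/2\}$, \eqref{kkt} therefore gives
\[
\sum_{t_e\le0}(1+u_{e1})=\sum_{t_e>0}(1-u_{e1})\le4\eps^2R^2S=\Op(\eps^2N^2).
\]
On the complement, bound the left sum instead, with $S$ replaced by $S'=\sum_{t_e\ne t_+}(1+\|\bv_e\|)^2/(t_e-t_+)^2$. The reflection $x_i\mapsto-x_i$ exchanges the two middle Walsh averages, so $S'$ has the law of $S$. Since $\|\bu_{e2}\|^2\le2(1\pm u_{e1})$, we get $\sum\|\bu_{e2}\|^2=\Op(\eps^2N^2)$. The right side of \eqref{balance} is again $\Op(LN)$.

In both cases $\tilde\bb=\Op(L/\ell)$, so whp the constraint is inactive. Thus $\hat a=\Op(1/N)$ and, since $L$ is arbitrary, $\hat\bb=\Op(1/\ell)$.

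\emph{Step 2: weights that do not depend on signs.} Let $a_0$ minimize $\sum_{\rm near}d_e(a,\bo0)+\sum_{\rm far}|t_e-a|$. The negative derivative $G_0(a)$ of this function is $G(a,\bo0)$ with the far $\chi$-terms deleted. The proof of Lemma~\ref{local} gives $a_0=\Op(1/N)$. We claim that there are random $c_n>0$ with $1/c_n=\Op(1)$ such that whp
\begin{equation}\label{away}
d_e(a,\bb)\ge c_n(|t_e|+1/N)\quad\text{for all }e,\quad a\in\{\hat a,a_0\},\quad\bb\in\{\bo0,\hat\bb\}.
\end{equation}
As $|t_e|\le d_e+\Op(1/N)$, it suffices to bound $N\min_ed_e$ away from zero in probability.

In the first case this holds because $\eps\asymp1/N$ and $\hat\bb=\op(1)$: for fixed $M$ only $\Op(1)$ pairs have $|t_e|\le M/N$, and each has $1/\|\bv_e\|=\Op(1)$. In the second case let $a=\delta/N$. On $\{t_+\ge2a\}$ the signs in $G(a,\cdot)$ cancel. Keeping only $e_*$ among the pairs with $t_e\le0$, we see that both $G(a,\hat\bb)$ and $G_0(a)$ are whp at least
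\[
\eps^2N^2\,\frac{\|\bv_*\|^2+\op(1)}{2\delta^2}-4\eps^2S .
\]
Also $t_+\ge S^{-1/2}$. For small $\delta$ and large $n$, we thus have $\hat a,a_0>\delta/N$ with probability arbitrarily close to one. The pair at $t_+$ is near whp by Lemma~\ref{lln}(i), so the same argument with $S'$ gives $\hat a,a_0<t_+-\delta/N$. This proves \eqref{away}.

Whp we now have $G(\hat a,\hat\bb)=G_0(a_0)=0$. In $G_0(\hat a)-G(\hat a,\hat\bb)$, the far pairs contribute $\Op(\eps^2N^2/L)$ by \eqref{tail}. A near pair contributes at most
\[
\frac{\eps^2\|\hat\bb\|(2\|\bv_e\|+\|\hat\bb\|)}{d_e(\hat a,\hat\bb)\,d_e(\hat a,\bo0)}
\]
in absolute value. By \eqref{away} and the bound on $S$, $G_0(\hat a)=\op(\eps^2N^2)$. Between $\hat a$ and $a_0$ we have $-G_0'(a)\ge\eps^2\|\bv_*\|^2/d_{e_*}(a,\bo0)^3$, and $d_{e_*}(a,\bo0)=\Op(1/N)$ uniformly there. Hence $\hat a-a_0=\op(1/N)$, and $d_e(\hat a,\hat\bb)-d_e(a_0,\bo0)=\op(1/N)$ uniformly in $e$. Moreover $\hat\bb\sum_{\rm near}1/d_e(\hat a,\hat\bb)=\Op(LN/\ell)$. Using \eqref{away} and the bound on $S$ once more, \eqref{balance} becomes
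\[
\Lambda\hat\bb=\bo U+\op(N),\qquad \bo U=\sum_{\rm near}\frac{\bv_e}{d_e(a_0,\bo0)} .
\]

\emph{Step 3: the lower bound.} By Lemma~\ref{moments}(ii) and $n^3L^2h^2\to0$, whp no near pair in $\cE_0$ overlaps another near pair. This event depends only on the $x_i$. On it, changing the signs of both $\bv_i$ and $\bv_j$ for a near pair $\{i,j\}\in\cE_0$ preserves the conditional law of the sample. It also preserves $a_0$ and all denominators in $\bo U$, and reverses exactly one term of $\bo U$.

Fix $k$ and take the $k$ pairs in $\cE_0$ with the smallest $|t_e|$. They have $t_e=\Op(1/N)$ by Lemma~\ref{lln}(i), and $1/\|\bv_e\|=\Op(1)$. So there is $\delta>0$ such that, with probability at least $1-1/k-o(1)$, they are near and their terms in $\bo U$ have norm at least $\delta N$. Kleitman (1970) proved that, for vectors $\bo w_1,\ldots,\bo w_k$ of norm at least one in a Hilbert space, at most $\binom k{\lfloor k/2\rfloor}$ sign choices put $\sum\pm\bo w_j$ in a given open unit ball. Averaging over the $2^k$ sign changes gives
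\[
\limsup\IP(\|\bo U\|<\delta N)\le\frac1k+2^{-k}\binom k{\lfloor k/2\rfloor}.
\]
The right side vanishes as $k\to\infty$, and $N/\Lambda\asymp1/\ell$.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{odd}]
Here $\rho_n\asymp\min(1,1/(\eps\Lambda))$ and $\eps\Lambda\sim4J_2n^2\eps\log n$. Choose $L$ with $LN\eps\to0$, so that $L/\ell=o(\rho_n)$. At $a=\pm\delta/N$ with fixed $\delta>0$, oddness of $N$ gives $\mp\sum\sgn(t_e-a)\ge1$. The $\chi$-terms of $G(a,\tilde\bb)$ sum to $\op(1)$, by \eqref{chi} and by $|\chi|\le r^2/t^2$ for $e_*$. Hence $\tilde a=\op(1/N)$, and whp $|\tilde a|\le|t_e|/2$ for all $e\ne e_*$.

The signs of these $t_e$ cancel. So \eqref{kkt} and the bound on $S$ show that $u_{e_*1}$ and $\sum_{e\ne e_*}\|\bu_{e2}\|^2$ are both $\Op(\eps^2N^2)$. With $\theta=\eps(W+\nu)$, \eqref{balance} becomes
\[
\tilde\bb-\bo w=\bu_{e_*2}/\theta,\qquad\bo w=\Op(L/\ell)=\op(\rho_n).
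\]
If $d_{e_*}(\tilde a,\tilde\bb)=0$, then $\tilde\bb=\bv_*$ and $\|\bu_{e_*2}\|\le1$, and we put $\kappa=1$. Otherwise $\bu_{e_*2}=\kappa\,\bu(\bv_*-\tilde\bb)$ with $\kappa=(1-u_{e_*1}^2)^{1/2}=1+\op(1)$. In either case $\tilde\bb-\bo w$ is the projection of $\bv_*-\bo w$ onto the centered ball of radius $\kappa/\theta$. In particular $\|\tilde\bb\|\le\|\bv_*\|+2\|\bo w\|<R$ whp. So $\nu=0$, the radius is $(1+\op(1))/(\eps\Lambda)$, and the expansion follows because projections are contractions.

If $\eps\Lambda\to0$, then also $\bu_{e_*2}=\op(1)$. Whp $(u_{e_*1},\bu_{e_*2})$ is then not a unit vector, which forces $d_{e_*}(\hat a,\hat\bb)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
By passing to subsequences, assume that $N$ has constant parity and that $N\eps$ converges in $[0,\infty]$. A finite limit is covered by Lemma~\ref{plateau} and Theorem~\ref{odd}. Their proofs also give $\hat\mu_1=m+\Op(1/N)=\Op(n^{-1/2})$.

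If $N\eps\to\infty$, then $\rho_n\asymp\tau/\Lambda$ and Lemma~\ref{expansion} gives the upper bounds. Since $\tr\bo D_0=1$ and $\tr\bo D_1=\E\|\bv_{12}\|\ge K^{-2}$, we have $\Lambda^2\tr\bo V_n\ge c\tau^2$ for some $c>0$. Lemmas~\ref{expansion} and~\ref{gauss}, with $H_n(\bo z)=\exp(-\lambda\|\bo z\|^2/2)$, give for fixed $\lambda>0$
\[
\E\exp\Bigl(-\frac{\lambda\Lambda^2\|\hat\bb\|^2}{2\tau^2}\Bigr)
=\det\Bigl(\bo I+\frac{\lambda\Lambda^2}{\tau^2}\bo V_n\Bigr)^{-1/2}+o(1)
\le(1+c\lambda)^{-1/2}+o(1).
\]
Thus $\limsup\IP(\Lambda\|\hat\bb\|\le\tau/\sqrt\lambda)\le2(1+c\lambda)^{-1/2}$. Let $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
We have $\sqrt nN^{-1}\sum\sgn x_e\stackrel d\longrightarrow N(0,4/3)$ by Hoeffding (1948). The matrices $\bo D_0$ and $\bo D_1$ are positive definite, so all eigenvalues of $\bo V_n$ have order $\tau^2/\Lambda^2$. Part (a) follows from Lemmas~\ref{expansion} and~\ref{gauss}. The two blocks are asymptotically independent because Lemma~\ref{gauss} is conditional on the $x_i$.

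For (b), put $\ell_\eps=\log(1/\eps)$. By the symmetry of $\bv_1$, the matrices $\bo A$ and $\bo B$ are block diagonal. Integrating over $x_{12}$ and using $\E|\log\|\bv_{12}\||<\infty$ gives
\[
A_{11}=\E\int\frac{g(\eps\|\bv_{12}\|s)}{(1+s^2)^{3/2}}\,ds\to2g_0,\qquad
\E\|\bo z_{12}\|^{-1}\sim2g_0\ell_\eps .
\]
The matrix $\E\|\bo z_{12}\|^{-1}\bo I-\bo A_{22}$ is nonnegative definite with trace $A_{11}$. So $\bo A_{22}/\ell_\eps\to2g_0\bo I$.

Next, $\bo B$ is the covariance matrix of $\E\{\bu(\bo z_{12})\mid\bo y_1\}$. The first coordinate of this vector converges boundedly to $\E(\sgn x_{12}\mid x_1)$, which is uniform on $(-1,1)$. The expectation of $\bs\psi(x_{12},\bv_{12})/\ell_\eps$ over $x_2$ alone converges to $4f(x_1)\bv_{12}$, and the expectation of its norm is at most $C(1+\|\bv_{12}\|)$. Dominated convergence yields
\begin{equation}\label{B}
B_{11}\to1/3,\qquad \bo B_{22}/(\eps\ell_\eps)^2\to4J_3\bo D_0 .
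\end{equation}
The two blocks of $4\bo A^{-1}\bo B\bo A^{-1}$ are therefore $1/(12J_2^2)+o(1)$ and $\eps^2\{J_3\bo D_0/J_2^2+o(1)\}$.

Along a subsequence let $n\eps\log^2n\to c\in[0,\infty]$. If $c=0$, Theorem~\ref{rate} gives $\sqrt n\|\hat\bb\|\to\infty$ in probability. If $c>0$, then also $n\eps\ell^2\to c$. Indeed $\ell\sim\log n$ for finite $c$, and for $c=\infty$ one treats $\eps\le n^{-1/2}$ and $\eps>n^{-1/2}$ separately. Hence
\begin{equation}\label{V}
n\bo V_n\to\frac{J_3}{J_2^2}\Bigl(\bo D_0+\frac{\pi J_2}{4J_3c}\bo D_1\Bigr).
\end{equation}
By (a), \eqref{classical} holds along the subsequence exactly when $c=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{level}]
Replace $m$ by $0$ and let $\cE_0$ consist of all pairs, with no exceptional pair. The density bounds of Lemma~\ref{density} then hold trivially, so the proofs of Lemmas~\ref{moments}, \ref{lln} and~\ref{gauss} apply. The last $p-1$ coordinates of $N\bo q_n$ are now $\eps\bo T(0)$. The first is $\sum\sgn x_e+\op(n^{3/2})$, by Step 4 of Lemma~\ref{expansion} with $s=0$. With $\bs\Gamma=\mathrm{diag}(1,(\eps\ell)^{-1}\bo I)$ and \eqref{V},
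\[
\tfrac12\sqrt n\,\bs\Gamma\bo q_n\stackrel d\longrightarrow
N_p\bigl(\bo0,\ \mathrm{diag}(1/3,\ 4J_3\bo D_0+\pi J_2\bo D_1/c)\bigr).
\]
In view of \eqref{B} and $\E\hat{\bo B}=\bo B$, it remains to show that the entries of $\bs\Gamma\hat{\bo B}\bs\Gamma$ have vanishing variances.

For large $n$, $\|\bs\Gamma\bu(\bo z_{ij})\|\le1/(\eps\ell)$, and the expectation of this norm over $x_j$ alone is at most $C(1+\|\bv_{ij}\|)$. Two dependent summands of $\hat{\bo B}$ involve four pairs, which form a connected multigraph on $r\in\{3,4,5\}$ indices. Choose a spanning tree, bound the other $5-r$ factors by $1/(\eps\ell)$, and integrate out the $x_j$ one leaf at a time. As $\E\|\bv_1\|^4\le K$, the expected product of the four norms is $O((\eps\ell)^{r-5})$. Each variance is therefore at most
\[
Cn^{-1}\sum_{r=3}^5(n\eps\ell)^{r-5}=O(\ell^2/n)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{normal}]
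Rotate to the principal axes and divide by $\sqrt{\lambda_1}$. This gives our model with standard normal $f$, $\eps^2=(\tr\bs\Sigma-\lambda_1)/\lambda_1$ and $\Delta_n=\|\hat\bb\|$. The variable $\|\bv_1\|^2$ is a convex combination of $\chi^2_1$ variables. By convexity of $s^2$ and $s^{-1/4}$, Assumption~\ref{ass}(b) holds with an absolute $K$.

The covariance matrix in \eqref{gap} is diagonal, and one minus its first entry is
\[
\E\frac{\eps^2\|\bv_1\|^2}{x_1^2+\eps^2\|\bv_1\|^2}\asymp\min(1,\eps),
\]
with absolute constants. For the upper bound integrate over $x_1$, and for the lower bound restrict to $|x_1|\le\eps\|\bv_1\|$. The same estimate holds for the $k$th entry, with $\eps^2$ replaced by $(\tr\bs\Sigma-\lambda_k)/\lambda_k\ge\eps^2$. Hence $\gamma\asymp\min(1,\eps)$. Along subsequences with $\gamma\to0$, all assertions follow from Theorem~\ref{rate}.

It remains to prove $\Delta_n=\Op(n^{-1/2})$ when $\inf\gamma>0$. Rescale so that $\tr\bs\Sigma=1$. Then $\tr\bs\Sigma-\lambda_1$ is bounded away from zero. For $\|\bs\mu\|\le1$ and $\bu=\bu(\bo z)$, $\bo z\ne\bo0$,
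\[
\|\bo z-\bs\mu\|-\|\bo z\|+\bu^\top\bs\mu
=\|\bo z-\bs\mu\|-\bu^\top(\bo z-\bs\mu)
\ge\tfrac12\bs\mu^\top\bo H(\bo z)\bs\mu,\qquad
\bo H(\bo z)=\frac{\bo I-\bu\bu^\top}{1+\|\bo z\|}.
\]
The Cauchy--Schwarz inequality and $\E\|\bo z_{12}\|\le1$ give $\lambda_{\min}(\E\bo H(\bo z_{12}))\ge\gamma^2/2$. The matrix $\bo H$ is a bounded scalar times $\bo I$, minus a matrix of Frobenius norm at most one. By the variance bound for $U$-statistics, $N^{-1}\sum\bo H(\bo z_e)$ is within $\Op(n^{-1/2})$ of its mean in operator norm. Likewise $\|\bo q_n\|=\Op(n^{-1/2})$. So whp
\[
\frac1N\sum_e(\|\bo z_e-\bs\mu\|-\|\bo z_e\|)\ge-\|\bo q_n\|\|\bs\mu\|+\frac{\gamma^2}8\|\bs\mu\|^2
\qquad\text{for all }\|\bs\mu\|\le1 .
\]
Convexity gives $\|\HL\|\le8\|\bo q_n\|/\gamma^2$ whp, which completes the proof.
\end{proof}

\end{document}
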